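# Asymptotically Tight Regret Bounds for Thresholding MAC with Anonymous Collision Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hybrid MAC that learns which devices deserve a contention-free slot can be modeled as a thresholding bandit. If only the scheduled devices are observed, its optimal regret over $T$ frames grows as $C(\mu)\log T$, where $C(\mu)$ is the Lai–Robbins coefficient. We determine how far this can be improved when the access point also learns, once per frame, how many unscheduled devices are transmitting, but not which ones. We consider one slice of $M$ bufferless devices, a common persistence probability $p\in[1/M,1]$, and a fixed gap between the best schedule and all others. We give a scheduler with regret $O(M\log^2M)$ for every horizon. If the suboptimal rates lie in a fixed interval, its regret is at most $C(\mu)\min\{\log T,\ \log M\log(M/p)/(2g)\}+o(M\log^2M)$ as $M\to\infty$, with an explicit constant $g$. If these rates are spread over the interval and there is no near tie at the scheduling cutoff, we prove a matching lower bound for all uniformly efficient policies. For the same instances and policies, idle/success/collision feedback gives no first-order gain. For $p=1/M$ and $\log^2M\ll\log T\le\log^3M$, the whole gain appears once the receiver can count slightly beyond $\log M/(2g)$.**

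## I. Introduction

### A. Background and Motivation

In the reconfigurable medium access control (MAC) scheme of Dalili Shoaei, Derakhshani and Le-Ngoc [1], each frame has two parts. Busy devices receive slots in a deterministic assignment (DA) regime, and the others contend in a random access (RA) regime. When the traffic rates are unknown, the access point (AP) has to learn this partition.

The authors of [1] model this task as a thresholding multi-armed bandit. For one slice without buffers, they bound the regret of Thompson sampling by a sum of $\log T$ terms, one per suboptimal device, and describe the bound as optimal.

The usual reason for such a $\log T$ term is that an arm is invisible while it is not played. A hybrid MAC is different, because an unscheduled device goes on transmitting in the RA regime. As [1] points out, a collision cannot be attributed to a device, and the regret analysis there uses DA observations only. However, the AP does not need attribution in order to stop exploring. It only needs to know that *no* busy device remains among the contenders. In this paper, we ask how much the size of a collision can contribute to this knowledge.

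### B. Scope of the Paper and Contributions

We keep the single slice and the bufferless devices of the regret analysis in [1], and allow any limit on the number of DA slots. All contenders use one fixed persistence probability $p\ge 1/M$. The AP receives one anonymous count of transmitters per frame. The best schedule is assumed to beat all others by a fixed gap. There are three contributions.

First, we design a scheduler whose regret is $O(M\log^2M)$ for every horizon. It needs no knowledge of the rates or of the gap. Suppose that the suboptimal rates lie in $[a,b]$ and that $\lambda>b$ is the rate at which a device starts to deserve a slot. Then, up to an error of $o(M\log^2M)$ in the regret, the factor $\log T$ stops growing at

$$L_M=\frac{\log M\,\log(M/p)}{2g},\qquad g=\operatorname{arcosh}\frac{2\lambda-a-b}{b-a}. \tag{1}$$

Second, we prove that no uniformly efficient policy improves on this level, including its constant, when the suboptimal rates are spread over $[a,b]$ and there is no near tie at $\lambda$. The proof hides one busy device behind very small changes in the rates of the others. The device stays hidden even though the AP can adaptively remove devices from the contention.

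Third, we consider receivers that count only up to $J$. On the same instances, a fixed $J$ leaves the $\log T$ term unchanged to first order. For $p=1/M$ and $\log^2M\ll\log T\le\log^3M$, we locate a sharp transition from no gain to the full gain at $J\approx\log M/(2g)$.

These results are asymptotic in $M$, and the error terms decay slowly. The scheduler serves to establish the limit and is not tuned for networks of practical size.

### C. Related Works

The $\log T$ lower bound was proved in [2] for a single play and in [3] for multiple plays. In [4], the authors show that multiple-play Thompson sampling attains it, and the analysis in [1] builds on this work. In all of these models, unplayed arms give no feedback.

Bounded regret is known under several kinds of additional information. The work in [5] assumes prior knowledge about the optimal mean and the gap. The closest work to ours is [6], where a free sample of an *identified* arm arrives with frequency $\varepsilon$. There, $\log T$ saturates at order $\log(1/\varepsilon)$, with bounds that match up to constants and doubly logarithmic terms. We borrow from [6] the idea of proving the lower bound at the saturation time and extending it by monotonicity. However, a count is not a sample of any one arm, and finding the saturation time is the main difficulty here. The general theory in [7] describes the coefficient of $\log T$, so it does not determine the size of a bounded regret.

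Feedback on collision multiplicity goes back at least to [8], where it is used for conflict resolution. Statistically, a count has a Poisson binomial law. It is shown in [9] that such laws are close when their parameters have equal low-order power sums. In [10], Chebyshev polynomials are used to show that the parameters are hard to estimate. The authors of [11] use Chebyshev polynomials to approximate the largest root of a real-rooted polynomial from its leading coefficients. Our tests rest on this idea, together with unbiased moment estimates from short Bernoulli samples, as used in [12]. These works do not address regret, or the combination of counts with adaptively chosen individual samples, which is responsible for the factor $2$ in (1).

### D. Structure

Sections II and III give the model and the regret criterion. Section IV constructs the scheduler. The three theorems are stated and proved in Section V, with the proofs of the lemmas deferred to the Appendix. Section VI concludes.

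## II. System Model

### A. Network Model and Frame Structure

One AP serves $M\ge2$ devices. Let $X_m(t)=1$ if device $m$ has a packet in frame $t$ and its link is not in outage, and let $X_m(t)=0$ otherwise. Packets are not stored. The variables $X_m(t)$ are independent and Bernoulli with unknown rates $\mu_m$. We call $\mu=(\mu_1,\dots,\mu_M)$ an *instance*.

Before frame $t$, the AP chooses a set $A_t$ of at most $K\le M$ devices for the DA regime, where $K$ is the parameter $T_{\max}$ of [1]. It then observes $X_m(t)$ for every $m\in A_t$.

### B. Device Operation and RA Feedback

Each device $m\notin A_t$ with $X_m(t)=1$ transmits independently with probability $p$ in the first backoff unit of the RA regime. The value $p\in[1/M,1]$ is known, fixed, and common to all devices. Let $S_t$ be the number of these transmitters.

Unless stated otherwise, the AP observes $S_t$ and nothing else about the RA regime. A *$J$-counter* reports only $\min\{S_t,J\}$. Thus, $J=2$ is anonymous idle/success/collision feedback.

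TABLE I: List of Key Notations

| Notation | Description |
|---|---|
| $M$, $K$ | Number of devices, maximum number of DA slots |
| $p$, $J$ | Persistence probability, range of the counter |
| $\gamma$, $\lambda$ | Threshold, cutoff rate |
| $\mathcal A^*$, $\mathcal B$ | Optimal and suboptimal devices |
| $[a,b]$ | Interval containing the suboptimal rates |
| $d(x,y)$ | Kullback–Leibler divergence between Bernoulli laws |
| $C(\mu)$, $L_M$ | Lai–Robbins coefficient, saturation level |

## III. Problem Formulation

The known threshold $\gamma\in[0,1)$ is the price of a DA slot, so a schedule $A$ has value $v(A)=\sum_{m\in A}(\mu_m-\gamma)$. For $T\in\mathbb N\cup\{\infty\}$, the regret is

$$R_\mu(T)=\mathbb E\sum_{t\le T}\Big[\max_{|A|\le K}v(A)-v(A_t)\Big].$$

Let $\mu_{(K)}$ be the $K$-th largest rate, and define the *cutoff* $\lambda=\max\{\gamma,\mu_{(K)}\}$. An instance is *$\delta$-separated* if the devices split into a set $\mathcal A^*$ of at most $K$ devices with $\mu_m\ge\max\{\lambda,\gamma+\delta\}$ and a set $\mathcal B$ of devices with $\mu_m\le\lambda-\delta$. Then $|\mathcal A^*|=K$ if $\lambda>\gamma$, and $|\mathcal A^*|<K$ otherwise. Moreover,

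$$v(\mathcal A^*)-v(A)=\sum_{m\in A\cap\mathcal B}(\lambda-\mu_m)+\sum_{m\in\mathcal A^*\setminus A}(\mu_m-\lambda)+(\lambda-\gamma)(|\mathcal A^*|-|A|), \tag{2}$$

and all three terms are nonnegative. Every schedule other than $\mathcal A^*$ costs at least $\delta$. On any instance, a frame costs at most $K$.

Without RA feedback, the classical coefficient of $\log T$ [2]–[4] is

$$C(\mu)=\sum_{m\in\mathcal B}\frac{\lambda-\mu_m}{d(\mu_m,\lambda)}\le\frac{M}{2\delta}.$$

Theorem 2 of [1] concerns the case in which exactly $K$ rates exceed $\gamma$. The choice $K=1$, $\gamma=0$ gives the ordinary Bernoulli bandit.

A policy may depend on $M,K,\gamma,p,J$ and $T$. We call it *uniformly efficient* if, for all $\delta,\alpha>0$, there is a constant $C_{\delta,\alpha}$, independent of these parameters, such that

$$R_\mu(t)\le M^{C_{\delta,\alpha}}\,t^{\alpha}\quad\text{for all finite } t\le T\text{ and all $\delta$-separated }\mu. \tag{3}$$

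For example, the CUCB policy, run with $K$ additional arms of constant reward $\gamma$, ignores the counts and has regret $O_\delta(M^4(1+\log t))$ [13, Thm. 1].

For the sharp results, fix $0<a<b<\lambda<1$, $0<\delta\le\lambda-b$ and $\beta>0$. Let $\mathcal F_M$ be the set of $\delta$-separated instances with cutoff $\lambda$ whose suboptimal rates lie in $[a,b]$. An instance in $\mathcal F_M$ is *spread* if

- (S1) every subinterval of $[a,b]$ of length $\log^{-3}M$ contains the rates of at least $\beta M\log^{-3}M$ devices, and
- (S2) at most one device has its rate in $[\lambda,\lambda+\delta)$.

For instance, (S1) holds for a suitable $\beta$ and large $M$ if a fixed fraction of the devices have equally spaced rates covering $[a,b]$. Condition (S2) is automatic when $\lambda=\gamma$.

In the theorems, $o(\cdot)$ refers to $M\to\infty$ and is uniform in the instance and in $K,\gamma,p,T$. Logarithms are natural.

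## IV. Count-Aided Reconfigurable MAC

The counts reveal the power sums of the contenders' rates, and the $k$-th sum takes about $(M/p)^k$ frames to estimate. Let $P$ be the Chebyshev polynomial of degree $k$ on $[a,b]$. An overlooked device with rate at least $\lambda$ adds at least $e^{kg}/2$ to $\sum_mP(\mu_m)$. Meanwhile, a few DA samples per device predict the contribution of all the others to within about $\sqrt M$.

This suggests that the overlooked device becomes visible at degree $k\approx\log M/(2g)$, that is, after about $e^{L_M}$ frames. Exploration then has to protect the AP only until that time. We now make this precise.

### A. Chebyshev Polynomials: A Brief Overview

For an interval $I$, let $\phi_I$ be the increasing affine map of $I$ onto $[-1,1]$, and let $\|Q\|_I=\max_I|Q|$. For complex $w$, put

$$g_I(w)=\operatorname{arcosh}\frac{|\phi_I(w)-1|+|\phi_I(w)+1|}{2}.$$

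In particular, $g=g_{[a,b]}(\lambda)$. Bernstein's lemma [14, Thm. 5.5.7] and the bound $\operatorname{arcosh}(1+x)\le\sqrt{2x}$ give, for every polynomial $Q$ of degree at most $k$,

$$|Q(w)|\le\|Q\|_I\,e^{kg_I(w)},\qquad g_I(w)\le2\sqrt{\operatorname{dist}(w,I)/|I|}. \tag{4}$$

Cauchy's estimate on a disc of radius $|I|/k^2$ then gives

$$|Q'(x)|\le e^3k^2\|Q\|_I/|I|\quad\text{if }\operatorname{dist}(x,I)\le|I|/k^2. \tag{5}$$

Let $\mathcal T_k$ be the Chebyshev polynomial of even degree $k$. Then $P=\mathcal T_k\circ\phi_I$ satisfies $|P|\le1$ on $I$ and $P(x)=\cosh(kg_I(x))$ for real $x\notin I$.

### B. Estimators for the RA and DA Regimes

For a real polynomial $Q$ of degree $k\ge1$, let $H$ be the maximum of $1$ and the absolute values of its coefficients. Define

$$N(Q)=\big\lceil(24Hk^2)^2(16M/p)^k\big\rceil.$$

**Lemma 1.** *Let $u$ be a positive integer, and let the same known set $U$ of devices be unscheduled in $8uN(Q)$ frames.*

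*(a) The counts yield an estimate of $\sum_{m\in U}Q(\mu_m)$ whose error exceeds $1$ with probability at most $e^{-u}$.*

*(b) If $p=1/M$, $M\ge20$ and $k<J$, a $J$-counter yields such an estimate of $\sum_{m\in U}Q(\bar\mu_m)$, where $\bar\mu_m=\mu_m/(1-p\mu_m)$.*

*Proof.* See Appendix A. □

Next, let $X_1,\dots,X_n$ be DA samples of device $m$, and let $P(x)=\sum_{j\le k}c_jx^j$ with $k\le n$. With $e_j$ denoting the elementary symmetric polynomials, the statistic

$$\widehat P=\sum_{j\le k}c_j\,e_j(X_1,\dots,X_n)\Big/\binom nj$$

has mean $P(\mu_m)$. Although the coefficients $c_j$ may be large, $\widehat P$ is controlled by the values of $P$ near the sample mean.

**Lemma 2.** *If the sample mean is $x$, then $|\widehat P|\le2\max\{|P(w)|:\ w\in\mathbb C,\ |w-x|\le2\sqrt{k/n}\}$.*

*Proof.* See Appendix B. □

### C. The Scheduler

Algorithm 1 makes a sequence of attempts, each using only its own samples. Here, $\Lambda_*$ is an absolute integer constant, large enough for the instance-independent estimates of Appendix C. If $\hat{\mathcal B}$ is empty, all operations that involve it are skipped.

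---

**Algorithm 1** Count-aided thresholding MAC

**Input:** $M,K,\gamma,p$ and $T\in\mathbb N\cup\{\infty\}$.

**Initialization:** $\Lambda=\max\{\lceil\log M\rceil,\Lambda_*\}$. Whenever an attempt is abandoned, increase $\Lambda$ by one and return to Step 1.

**Step 1: Survey**

1. Set $n=\lceil\Lambda^{3/2}\rceil$, $\eta=\Lambda^{-1/8}$, $\epsilon=1/\log\Lambda$ and $W=e^{(1/2+2\epsilon)\Lambda}$.
2. Schedule every device $n$ times, using $n\lceil M/K\rceil$ frames. Let $\hat\mu_m$ be the sample means.
3. Set $\ell=\max\{\gamma,\hat\mu_{(K)}-3\eta\}$ and $\hat{\mathcal A}=\{m:\hat\mu_m>\ell\}$. Let $\hat{\mathcal B}$ be the complement of $\hat{\mathcal A}$, and let $I=[\min_{\hat{\mathcal B}}\hat\mu_m-\epsilon,\ \max_{\hat{\mathcal B}}\hat\mu_m+\epsilon]$.
4. Abandon if $|\hat{\mathcal A}|>K$ or $\max I>\ell-\epsilon$.
5. Let $k$ be the least even integer with $kg_I(\ell)\ge(\frac12+3\epsilon)\Lambda$. Set $P=\mathcal T_k\circ\phi_I$ and $\tau=8\Lambda^4N(P)$.

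**Step 2: Confirm**

1. For each $m\in\hat{\mathcal B}$ in turn, schedule $\hat{\mathcal A}\cup\{m\}$ for
$$n_m=n+\left\lceil\frac{\log\min\{T,\tau\}}{d(\hat\mu_m+2\eta,\ell)}\right\rceil$$
frames. If $|\hat{\mathcal A}|=K$, leave out a member of $\hat{\mathcal A}$ with the smallest $\hat\mu$.
2. From the first $n$ of these samples of $m$, set $h_m=\widehat P$ if their mean is within $\eta$ of $I$, and $h_m=0$ otherwise.
3. Abandon if, for some $m$, the mean of its $n_m$ samples exceeds $\hat\mu_m+2\eta$.

**Step 3: Commit and monitor**

Schedule $\hat{\mathcal A}$ in every frame. Abandon at the first of the following alarms.

- **A1:** After $t\ge n$ frames of this step, some member of $\hat{\mathcal A}$ has mean at most $\ell+\eta$ over these frames.
- **A2:** The estimate of $\sum_{\hat{\mathcal B}}P(\mu_m)$ from the first $\tau$ frames exceeds $\sum_{\hat{\mathcal B}}h_m+3W$.
- **A3:** The later frames are divided into blocks of lengths $8(\Lambda^2+i)N(P^2)$, $i=1,2,\dots$, and the estimate of $\sum_{\hat{\mathcal B}}P(\mu_m)^2$ from some block exceeds $M+1$.

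---

Alarm A2 is the test described at the start of this section. Alarm A3 is slower, but it needs no DA samples and can be repeated forever at no cost.

## V. Regret Analysis

### A. Upper Bound

**Theorem 1.** *For every $\delta>0$ and every $T\le\infty$, Algorithm 1 has regret $O_\delta(M\log^2M)$ on all $\delta$-separated instances. In particular, it is uniformly efficient. For $\mu\in\mathcal F_M$,*

$$R_\mu(T)\le C(\mu)\min\{\log T,L_M\}+o(M\log^2M). \tag{6}$$

*Proof.* We first examine one attempt. The *cost* of a step is the regret that it incurs up to frame $T$.

**Lemma 3.** *An attempt with parameter $\Lambda$ has the following properties.*

*(a) On every instance, Steps 1 and 3 together cost at most $6Mn$ in expectation, and Step 2 costs at most $M^2\Lambda^3$.*

*(b) There is a constant $\Lambda_\delta$ such that, if $\mu$ is $\delta$-separated and $\Lambda\ge\Lambda_\delta$, the attempt is abandoned with probability at most $e^{-\Lambda^{5/4}}$, and Step 2 has expected cost $O_\delta(M\Lambda^2)$.*

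*(c) If $\mu\in\mathcal F_M$ and $\Lambda=\lceil\log M\rceil$, the expected cost of Step 2 is bounded by the right side of (6). Also, for large $M$, we have $k\le(\frac12+o(1))\Lambda/g$ except with probability $e^{-\Lambda^{5/4}}$.*

*Proof.* See Appendix C. □

There are at most $\Lambda_\delta$ attempts with $\Lambda<\Lambda_\delta$, and they occur only if $M<e^{\Lambda_\delta}$. By (a), they cost $O_\delta(1)$ in total. By (a) and (b), every other attempt has expected cost $O_\delta(M\Lambda^2)$ and is followed by another with probability at most $e^{-\Lambda^{5/4}}$. Summing over the attempts proves the first claim.

For large $M$, the same sum shows that all attempts after the first contribute $o(1)$. Since $Mn=o(M\log^2M)$ in the first attempt, (a) and (c) give (6). □

### B. Lower Bound

**Theorem 2.** *For every uniformly efficient policy, every spread instance $\mu\in\mathcal F_M$ and every $T\le\infty$,*

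$$R_\mu(T)\ge C(\mu)\min\{\log T,L_M\}-o(M\log^2M).$$

*Proof.* In the lower bounds, we write $\Lambda=\log M$ and take $M$ large. Fix $\zeta\in(0,\frac12)$ and $c$ with $\lambda<c<\min\{\lambda+\delta,1\}$. Implied constants may depend on them. Set

$$g_c=g_{[a,b]}(c),\qquad k_0=\big\lfloor(\tfrac12-\zeta)\Lambda/g_c\big\rfloor,\qquad s=M^{-(1+\zeta)/2}.$$

For $m\in\mathcal B$, an *$m$-alternative* is an instance $\mu'$ with

$$\mu'_m=c,\qquad |\mu'_i-\mu_i|\le s\ \ (i\in\mathcal B\setminus\{m\}),\qquad \mu'_i=\mu_i\ \ (i\in\mathcal A^*).$$

The next lemma shows that the small shifts can cancel the large one in many statistics at once.

**Lemma 4.** *Let $m\in\mathcal B$, and let $\rho$ be a smooth function on $[0,c]$ with $1\le\rho\le\kappa$, where $\kappa$ is a fixed constant. There is an $m$-alternative such that*

$$\sum_{i\in\mathcal B}F(\mu'_i)=\sum_{i\in\mathcal B}F(\mu_i)$$

*for every $F$ whose derivative is $\rho$ times a polynomial of degree less than $k_0$.*

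*Proof.* See Appendix D. □

Scheduling some members of $\mathcal B$ destroys this cancellation among the remaining contenders, so we must bound what the AP gains by doing so. Call a schedule $A$ *crowded* if $|\mathcal B\setminus A|<M/\Lambda$.

**Lemma 5.** *Let $\mu'$ be an $m$-alternative with $\sum_{\mathcal B}(\mu_i')^j=\sum_{\mathcal B}\mu_i^j$ for $1\le j\le k$, where $1\le k\le k_0$. Let $\bar p=\max\{p,\Lambda^{20}/M\}$. If $A$ is not crowded, the divergence of the law of the count under $\mu$ from its law under $\mu'$ is at most*

$$O(\Lambda^{13})\left(\frac{\mathbf 1\{m\in A\}}{M}+\frac{|A\cap\mathcal B|}{M^{1+\zeta}}\right)+O(\Lambda^6)\,M^{1-\zeta}\left(\frac{9\Lambda^7\bar p}{M}\right)^{k+1}. \tag{7}$$

*Proof.* See Appendix E. □

The last lemma converts such a bound into regret. It applies to exact counts and to $J$-counters.

**Lemma 6.** *Let $t\le T$ be finite. Suppose that every $m\in\mathcal B$ has an $m$-alternative for which, under every schedule $A$ that is not crowded, the divergence between the laws of the RA feedback is at most*

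$$o(1)\big(\mathbf 1\{m\in A\}+|A\cap\mathcal B|/M\big)+1/t, \tag{8}$$

*uniformly in $m$ and $A$. Then, for each fixed $\alpha\in(0,1)$, a uniformly efficient policy satisfies*

$$R_\mu(t)\ge(1-\alpha-o(1))\sum_{m\in\mathcal B}\frac{\lambda-\mu_m}{d(\mu_m,c)}\,\log t-O(M\Lambda). \tag{9}$$

*Proof.* See Appendix F. □

Lemma 4 with $\rho=1$ matches the first $k_0$ power sums. Since $\bar p\le\Lambda^{20}p$, the last term of (7) with $k=k_0$ is at most $\exp(-k_0\log(M/p)+O(\Lambda\log\Lambda))$. Hence, (8) holds for

$$t=\min\Big\{T,\ \big\lfloor\exp\big(k_0\log(M/p)-\Lambda^{3/2}\big)\big\rfloor\Big\}.$$

For this choice,

$$\log t\ge\min\{\log T,\ (1-2\zeta)(g/g_c)L_M\}-o(\Lambda^2).$$

Regret is nondecreasing in time, so (9) also bounds $R_\mu(T)$. Finally, $C(\mu)L_M=O(M\Lambda^2)$, and $\alpha$, $\zeta$ and $c-\lambda$ can be taken arbitrarily small. This proves the theorem. □

**Remark 1.** *For fixed $p$, Theorem 2 remains true if the AP also decodes the sender whenever $S_t=1$. Under a schedule that is not crowded, this event has probability $e^{-\Omega(M/\Lambda)}$, and all log-likelihood ratios within a frame are $O(M)$. The additional divergence is therefore absorbed by the last term of (7). For $p$ of order $1/M$, in contrast, anonymity is a substantive assumption.*

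### C. Counters of Finite Range

**Theorem 3.** *Suppose that the AP has only a $J$-counter, and fix $\xi\in(0,\frac12)$.*

*(a) If $J\le(\frac12-\xi)\log M/g$ and $pJ=O(1)$, then every uniformly efficient policy satisfies, for every spread $\mu\in\mathcal F_M$ and every finite $T$,*

$$R_\mu(T)\ge(1-o(1))\,C(\mu)\log T-o(M\log^2M).$$

*In particular, this holds for every fixed $J$ and all $p\in[1/M,1]$.*

*(b) If $J\ge(\frac12+\xi)\log M/g$, $p=1/M$ and $\log T\le\log^3M$, then some uniformly efficient policy satisfies (6) on $\mathcal F_M$.*

*Proof.* (a) Take $\zeta=\xi/2$, and take $c$ close enough to $\lambda$ that $J<k_0$ for large $M$. Apply Lemma 4 with $\rho(x)=(1-px)^{-J}$, which is at most $e^{pJ/(1-c)}=O(1)$ on $[0,c]$. The admissible derivatives include $(1-px)^{-j}$ for $0\le j\le J$. Hence, the alternative preserves the sums over $\mathcal B$ of

$$x,\qquad\log(1-px),\qquad(1-px)^{-j}\quad(1\le j<J).$$

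As in [1, Sec. II-C], introduce the odds $y_i=p\mu_i/(1-p\mu_i)=(1-p\mu_i)^{-1}-1$. Their first $J-1$ power sums are preserved, and by Newton's identities so are $e_1(y),\dots,e_{J-1}(y)$. If all of $\mathcal B$ is unscheduled, exactly $j$ of its members transmit with probability

$$e_j(y)\prod_{i\in\mathcal B}(1-p\mu_i).$$

Thus, when $A\cap\mathcal B=\emptyset$, the $J$-counter has exactly the same law under both instances.

When $|A\cap\mathcal B|\ge1$ and $A$ is not crowded, we reveal the exact count and use Lemma 5 with $k=1$. The last term of (7) is then $O(\Lambda^{20}M^{-1-\zeta})=o(|A\cap\mathcal B|/M)$. Therefore, (8) holds with $t=T$. The claim follows from (9), since $\alpha$ and $c-\lambda$ are arbitrarily small.

(b) For large $M$, run the first attempt of Algorithm 1 with three changes: abandon it if $k\ge J$, use Lemma 1(b) in A2, and omit A3. If the attempt is abandoned, or if $M$ is small, run CUCB.

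The end of Appendix C shows that Lemma 3 still holds, apart from abandonment due to $k\ge J$. On $\mathcal F_M$, Lemma 3(b) and (c) show that CUCB is started with probability at most $2e^{-\Lambda^{5/4}}$. Its regret is polynomial in $M$, so it contributes $o(1)$, and (6) follows as before. For every $\delta>0$, Lemma 3(a) and the CUCB bound make the total regret polynomial in $M$ on all $\delta$-separated instances. This gives (3). □

## VI. Conclusion

This paper has quantified what a thresholding MAC can learn from the size of collisions. For one slice of bufferless devices with a fixed gap, one anonymous count per frame makes the regret bounded in time. On spread instances with many devices, the best uniformly efficient policies follow the classical curve $C(\mu)\log T$, up to $o(M\log^2M)$, until $\log T$ reaches $\log M\log(M/p)/(2g)$. Beyond this point, their regret stays flat to the same accuracy. On these instances, a counter of fixed range gives no first-order improvement. Buffers, multiple slices, noisy counts and device-dependent persistence probabilities are not covered by these results.

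## Appendix

### A. Proof of Lemma 1

(a) Let $N=N(Q)$ and $r=\frac12\sqrt{p/M}$. For the count $S$ of one frame, define

$$G(z)=\mathbb E(1+z/p)^S=\prod_{m\in U}(1+\mu_mz).$$

For $j\ge1$, the coefficient of $z^j$ in $\log G$ is $(-1)^{j-1}j^{-1}\sum_U\mu_m^j$. Let $\hat G$ be the average of $(1+z/p)^S$ over $N$ frames. We estimate the first $k$ power sums from the corresponding coefficients of $\log\hat G$. Since $|U|$ is known, this gives an estimate of $\sum_UQ(\mu_m)$.

For $|z|=r$, we have $|1+\mu_mz|\ge\frac12$, and so

$$\frac{\mathbb E|1+z/p|^{2S}}{|G(z)|^2}=\prod_{m\in U}\left(1+\frac{\mu_m(1-p\mu_m)r^2}{p\,|1+\mu_mz|^2}\right)\le\Big(1+\frac1M\Big)^M\le25. \tag{10}$$

The function $f=\hat G/G-1$ is analytic on $|z|\le r$. By (10) and Markov's inequality, the mean of $|f|^2$ over the circle $|z|=r$ is at most $100/N$ with probability at least $3/4$.

On this event, Parseval's identity and the Cauchy–Schwarz inequality give $|f|\le12/\sqrt N\le\frac12$ on $|z|\le r/2$. Hence, $|\log(1+f)|\le24/\sqrt N$ there. By Cauchy's estimate, the error in the $j$-th power sum is at most $24j(2/r)^j/\sqrt N$. The total error is therefore at most $24Hk^2(2/r)^k/\sqrt N\le1$.

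Now take the median of $8u$ independent estimates. By Hoeffding's inequality, it fails with probability at most $e^{-u}$.

(b) Replace $(1+z/p)^S$ by $(z/p)^S$. Its mean is

$$G(z)=\prod_{m\in U}(1-p\mu_m+\mu_mz)=G(0)\prod_{m\in U}(1+\bar\mu_mz).$$

The first $k$ coefficients of $\log\hat G$ now depend only on the frequencies of $S=0,\dots,k$, which the $J$-counter provides. If $\hat G(0)=0$, the estimate is set to zero. For $|z|\le r=1/(2M)$, we have $|z/p|^S\le1$ and $|G(z)|\ge(1-\frac{3}{2M})^M\ge\frac15$. Thus, the bound $25$ in (10) holds again, and the rest of the proof is unchanged.

### B. Proof of Lemma 2

As a function of $X_1,\dots,X_n$, the statistic $\widehat P$ is the unique symmetric multi-affine polynomial that equals $P$ on the diagonal. Therefore, with $u_i=X_i-x$,

$$\widehat P=\sum_{j\le k}\frac{P^{(j)}(x)}{j!}\,e_j(u)\Big/\binom nj.$$

We have $\sum u_i=0$ and $\sum u_i^2\le n/4$. Since $|1+u_iz|^2\le\exp(2u_i\operatorname{Re}z+u_i^2|z|^2)$, it follows that $|\prod_i(1+u_iz)|\le e^{n|z|^2/8}$.

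For $j\ge1$, Cauchy's estimate on $|z|^2=4j/n$ gives $|e_j(u)|\le(n/j)^{j/2}$. As $\binom nj\ge(n/j)^j$, we obtain $|e_j(u)|/\binom nj\le(k/n)^{j/2}$. By Cauchy's estimate for $P^{(j)}(x)/j!$, the $j$-th term of the sum is then at most $2^{-j}$ times the maximum in the lemma. Summing over $j\ge0$ completes the proof.

### C. Proof of Lemma 3

*1) Estimates valid on every instance.* Condition on an outcome of Step 1 that is not abandoned. Then $2\epsilon\le|I|\le2$ and $g_I(\ell)\ge\operatorname{arcosh}(1+\epsilon)\ge\sqrt\epsilon$. Hence, $k\le\Lambda/\sqrt\epsilon$ and $2\sqrt{k/n}\le\eta$.

By (4), $|P(w)|\le e^{3\Lambda\log\Lambda}$ for $|w|\le2$. The coefficients of $P$ and $P^2$ are thus at most $e^{6\Lambda\log\Lambda}$ in absolute value. Using $\log(M/p)\le2\Lambda$ and $d(\hat\mu_m+2\eta,\ell)\ge2\epsilon^2$, we get

$$\log\tau\le k\log(M/p)+O(\Lambda\log\Lambda),\qquad N(P^2)\le e^{\Lambda^3},\qquad n_m\le\Lambda^3. \tag{11}$$

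The choice of $k$ gives

$$P(x)\ge\tfrac12e^{\epsilon\Lambda}W\quad\text{for }x\ge\ell. \tag{12}$$

If $h_m\ne0$, the disc in Lemma 2 lies within $2\eta$ of $I$. So, by (4),

$$|h_m|\le2\exp(2\Lambda\sqrt\eta/\epsilon)\le e^{\epsilon\Lambda}.$$

If $\mu_m\in I$, then $h_m\neq\widehat P$ with probability at most $2e^{-2n\eta^2}\le2e^{-2\Lambda^{5/4}}$. Lemma 2 always gives $|\widehat P|\le2e^{3\Lambda\log\Lambda}$, so in this case

$$|\mathbb Eh_m-P(\mu_m)|\le1/M. \tag{13}$$

The $h_m$ are conditionally independent. By Hoeffding's inequality, their sum deviates from its mean by more than $W$ with probability at most $2\exp(-e^{2\epsilon\Lambda}/2)\le e^{-\Lambda^4}$. Combining this with Lemma 1 shows that, except with probability $2e^{-\Lambda^4}$, the estimate in A2 minus $\sum h_m$ is within $W+1$ of

$$D=\sum_{m\in\hat{\mathcal B}}\big(P(\mu_m)-\mathbb Eh_m\big).$$

Call $m\in\hat{\mathcal B}$ an *outlier* if $\mu_m\notin I$, and call it *hidden* if $\mu_m>\ell$. By (13),

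$$|D|\le1\quad\text{if there is no outlier.} \tag{14}$$

If some device is hidden and there are at most $\Lambda^3$ outliers, then (12), (13) and $P\ge-1$ give

$$D\ge\tfrac12e^{\epsilon\Lambda}W-\Lambda^3(1+e^{\epsilon\Lambda})-1\ge6W. \tag{15}$$

Thus, except with probability $2e^{-\Lambda^4}$, alarm A2 is silent in case (14) and sounds in case (15).

Every outlier has $|\hat\mu_m-\mu_m|>\epsilon$, and these events are independent across devices. Hence, the unconditional probability of more than $\Lambda^3$ outliers is at most $(2Me^{-2n\epsilon^2})^{\Lambda^3}\le e^{-\Lambda^4}$.

*2) Part (a).* Step 1 costs at most $Kn\lceil M/K\rceil\le2Mn$. By (11), Step 2 costs at most $M^2\Lambda^3$. For Step 3, there are three cases.

Suppose first that all rates in $\hat{\mathcal A}$ are at least $\ell$ and no device is hidden. Either $\ell=\gamma$, or $\ell>\gamma$ and $|\hat{\mathcal A}|=K$. In both situations, $\hat{\mathcal A}$ is optimal and Step 3 costs nothing.

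Suppose next that some rate in $\hat{\mathcal A}$ is below $\ell$. Alarm A1 is still silent after $t\ge n$ frames with probability at most $e^{-2t\eta^2}$. So Step 3 lasts at most $2n$ frames in expectation, and its expected cost is at most $2Mn$.

Suppose finally that some device is hidden. By the Chernoff bound, it passes Step 2 with probability at most $1/\min\{T,\tau\}$. The first $\tau$ frames of Step 3 therefore cost at most $M$ in expectation.

The probability that a device is hidden and the attempt survives A2 is at most $3e^{-\Lambda^4}$. By (12), a hidden device makes $\sum_{\hat{\mathcal B}}P(\mu_m)^2>M+2$, so each block triggers A3 with probability at least $\frac12$. By (11), the frames after the first $\tau$ contribute at most

$$3e^{-\Lambda^4}M\sum_{i\ge1}2^{1-i}\,8(\Lambda^2+i)\,e^{\Lambda^3}\le M.$$

Adding these contributions proves (a).

*3) Part (b).* Let $\mathcal G$ be the event that $|\hat\mu_m-\mu_m|\le\eta$ for all $m$. Its complement has probability at most $2Me^{-2\Lambda^{5/4}}$, and so contributes at most $1$ to the expected cost of Step 2.

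Assume $\mathcal G$, and let $\Lambda$ be large in terms of $\delta$. If $\lambda=\gamma$, then $\ell=\gamma$. Otherwise, $\lambda-4\eta\le\ell\le\lambda-2\eta$. In both cases, $\hat{\mathcal A}=\mathcal A^*$, all optimal rates are at least $\ell+2\eta$, there is no outlier, and $\ell-\max I\ge\delta/2\ge\epsilon$. In particular, Step 1 is passed.

Step 2 and the alarms A1, A2 and A3 then end the attempt with probabilities at most

$$Me^{-2n\eta^2},\qquad M\sum_{t\ge n}e^{-2t\eta^2},\qquad2e^{-\Lambda^4},\qquad\sum_{i\ge1}e^{-\Lambda^2-i},$$

respectively. These terms and $\Pr(\mathcal G^c)$ sum to at most $e^{-\Lambda^{5/4}}$.

On $\mathcal G$, both $g_I(\ell)$ and $d(\hat\mu_m+2\eta,\ell)$ are bounded below in terms of $\delta$. Hence, $k=O_\delta(\Lambda)$ and $n_m=O_\delta(\Lambda^2)$. A device left out in Step 2 has rate at most $\lambda+2\eta$, so Step 2 costs at most

$$\sum_{m\in\mathcal B}(\lambda-\mu_m+2\eta)\,n_m=O_\delta(M\Lambda^2). \tag{16}$$

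*4) Part (c).* On $\mathcal G$, we have $I\subseteq[a-2\epsilon,b+2\epsilon]$ and $\ell=\lambda-o(1)$. Hence, $g_I(\ell)\ge g-o(1)$, which gives the bound on $k$. By (11), $\log\tau\le L_M+o(\Lambda^2)$. Also, $d(\hat\mu_m+2\eta,\ell)=d(\mu_m,\lambda)+o(1)$ uniformly in $m\in\mathcal B$. Substituting these bounds into the left side of (16) proves (c).

*5) The variant in Theorem 3(b).* Here, $\Lambda=\lceil\log M\rceil$, and $P(\mu_m)$ is replaced in $D$ by $P(\bar\mu_m)$, where $\mu_m\le\bar\mu_m\le\mu_m+2/M$. By (5), the terms with $\mu_m\in I$ change by $O(k^2/\epsilon)=o(W)$ in total. For the outliers, we used only $P\ge-1$ and (12), which still apply. Thus, (14) and (15) hold up to $o(W)$, and A2 behaves as before.

Without A3, a hidden device that survives A2 contributes at most $3e^{-\Lambda^4}MT\le M$, because $\log T\le\Lambda^3$. All other estimates are unchanged.

### D. Proof of Lemma 4

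Write $\|\cdot\|=\|\cdot\|_{[a,b]}$, and let $\mathcal P$ be the space of real polynomials of degree less than $k_0$. Let $\mathcal U$ be the open cube of vectors $x=(x_i)_{i\in\mathcal B\setminus\{m\}}$ with $|x_i-\mu_i|<s$ for all $i$.

Take $x\in\mathcal U$ and $Q\in\mathcal P$, and let $|Q|$ attain its maximum over $[a,b]$ at $x^*$. By (S1), at least $\beta M\Lambda^{-3}-1$ coordinates of $x$ lie within $\Lambda^{-3}+s$ of $x^*$. Since $k_0=O(\Lambda)$, inequality (5) gives $|Q(x_i)|\ge\|Q\|/2$ for these coordinates, and $|Q(x_i)|\le2\|Q\|$ for all coordinates. Therefore, the bilinear form

$$\langle Q,\Psi\rangle_x=\sum_i\rho(x_i)Q(x_i)\Psi(x_i)$$

satisfies

$$\langle Q,Q\rangle_x\ge\frac{\beta M}{5\Lambda^3}\|Q\|^2. \tag{17}$$

Consequently, for each $x\in\mathcal U$ and $y\in[\mu_m,c]$, there is a unique $\Psi_{x,y}\in\mathcal P$ such that

$$\langle Q,\Psi_{x,y}\rangle_x=-\rho(y)Q(y)\quad\text{for all }Q\in\mathcal P. \tag{18}$$

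It depends smoothly on $(x,y)$. Take $Q=\Psi_{x,y}$ in (18), and use (4), (17) and $g_{[a,b]}(y)\le g_c$. This gives

$$\|\Psi_{x,y}\|\le\frac{5\kappa\Lambda^3e^{k_0g_c}}{\beta M}=O\big(\Lambda^3M^{-1/2-\zeta}\big)=o(s).$$

Now raise the rate $y$ of device $m$ from $\mu_m$ to $c$, and let the other rates follow

$$\frac{dx_i}{dy}=\Psi_{x,y}(x_i),\qquad x_i(\mu_m)=\mu_i.$$

Every coordinate moves with speed $o(s)$ for a time less than $1$. So the solution stays in the cube of radius $s/2$ and exists up to $y=c$. If $F$ has derivative $\rho Q$ with $Q\in\mathcal P$, then (18) gives

$$\frac{d}{dy}\Big[F(y)+\sum_iF(x_i)\Big]=\rho(y)Q(y)+\langle Q,\Psi_{x,y}\rangle_x=0.$$

The endpoint of this path is the required alternative.

### E. Proof of Lemma 5

*1) Reductions.* Unscheduled members of $\mathcal A^*$ add an independent term with the same law under both instances. Also, a count with persistence probability $p$ is a random thinning of one with persistence probability $\bar p$. By data processing, it suffices to treat the count of $U=\mathcal B\setminus A$ at persistence probability $\bar p$.

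Let $\pi$ and $\pi'$ be its mass functions under $\mu$ and $\mu'$. Its generating function under $\mu$ is

$$G_\mu(w)=\prod_{i\in U}\big(1+\bar p\mu_i(w-1)\big),$$

and $G_{\mu'}$ is defined likewise. All rates involved lie in $[a/2,c]$. Put

$$\nu=\bar p|U|\ge\Lambda^{19},\qquad\omega=\Lambda^3/\sqrt\nu,\qquad z_0=3\bar p\omega.$$

Then $z_0^2\le9\Lambda^7\bar p/M$.

Let $V$ and $V_0$ be the sums of $|\mu_i-\mu'_i|$ over $A\cap\mathcal B$ and over $\mathcal B$, respectively. They satisfy

$$V^2\le2\cdot\mathbf 1\{m\in A\}+2|A\cap\mathcal B|M^{-\zeta},\qquad V\le V_0\le2M^{(1-\zeta)/2}. \tag{19}$$

*2) Comparison of generating functions.* For $j\le k$, the power sums over $\mathcal B$ agree, so the $j$-th power sums over $U$ differ by at most $jV$. For $j>k$, they differ by at most $jV_0$. Expanding the logarithms in powers of $\bar p(w-1)$ gives, for $|w-1|\le3\omega$,

$$\left|\log\frac{G_\mu(w)}{G_{\mu'}(w)}\right|\le\chi:=2Vz_0+2V_0z_0^{k+1}=o(1). \tag{20}$$

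*3) Central values.* Call an integer $j$ *central* if it is within $\Lambda^2\sqrt\nu$ of the mean of $\pi'$.

For $u\in[\frac12,2]$, the tilted mass function $l\mapsto\pi'(l)u^l/G_{\mu'}(u)$ is Poisson binomial, with parameters

$$q_i(u)=\frac{\bar p\mu'_iu}{1+\bar p\mu'_i(u-1)}.$$

Its variance $\sum_iq_i(1-q_i)$ is $\Theta(\nu)$, and the derivative of its mean in $u$ is this variance divided by $u$. Hence, for each central $j$, some $u$ with $|u-1|=O(\Lambda^2/\sqrt\nu)\le\omega$ makes the tilted mean equal to $j$.

A Poisson binomial law with an integer mean has its mode at that mean [15]. By Chebyshev's inequality, the mode has mass $\Omega(\nu^{-1/2})$. Therefore,

$$\pi'(j)u^j\ge\Omega(\nu^{-1/2})\,G_{\mu'}(u). \tag{21}$$

On the other hand, $|\pi(j)-\pi'(j)|u^j$ is at most the average of $|G_\mu-G_{\mu'}|$ over the circle $|w|=u$. Let $\theta=\arg w$ be the principal argument. If $|\theta|\le\omega$, then $|w-1|\le3\omega$, and (20) bounds the integrand by $2\chi G_{\mu'}(u)$. If $|\theta|>\omega$, then

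$$\frac{|G_{\mu'}(w)|}{G_{\mu'}(u)}\le\exp\Big(-(1-\cos\theta)\sum_iq_i(1-q_i)\Big)\le e^{-\Omega(\Lambda^6)}.$$

The same bound holds for $G_\mu$, and $G_\mu(u)\le2G_{\mu'}(u)$ by (20). Dividing by (21), we obtain, for every central $j$,

$$\left|\frac{\pi(j)}{\pi'(j)}-1\right|\le O(\sqrt\nu)\big(\omega\chi+e^{-\Omega(\Lambda^6)}\big)\le O(\Lambda^3\chi)+e^{-\Lambda^5}. \tag{22}$$

*4) Summation.* The two means differ by at most $\bar pV_0\le\sqrt\nu$, and both variances are at most $\nu$. By Bernstein's tail inequality, the non-central values have probability at most $2e^{-\Lambda^4/4}$ under either law. Since all rates lie in $[a/2,c]$, we also have $\log(\pi(j)/\pi'(j))=O(M)$ for all $0\le j\le|U|$.

Write the divergence as

$$\sum_j\Big[\pi(j)\log\frac{\pi(j)}{\pi'(j)}-\pi(j)+\pi'(j)\Big].$$

For central $j$, use (22) and $x\log x-x+1\le(x-1)^2$. For the other $j$, use the tail bound. The total is at most

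$$O(\Lambda^6)\big(V^2z_0^2+V_0^2z_0^{2k+2}\big)+O\big(Me^{-\Lambda^4/4}\big).$$

By (19) and the bound on $z_0^2$, the first part is at most (7). The second part is absorbed by the last term of (7), which is at least $e^{-O(\Lambda^2)}$.

### F. Proof of Lemma 6

Fix $m\in\mathcal B$ and its alternative $\mu'$. If $\lambda=\gamma$, the optimal set of $\mu'$ is $\mathcal A^*\cup\{m\}$. If $\lambda>\gamma$, condition (S2) shows that $m$ replaces the unique device of rate $\lambda$. In both cases, $m$ is optimal under $\mu'$, and $\mu'$ is $\delta'$-separated with $\delta'=\min\{c-\lambda,\delta/2\}$.

Let $\mathrm{KL}_m$ be the divergence of the law of the first $t$ frames under $\mu$ from its law under $\mu'$. Let $\mathcal E$ be the event that $m$ is scheduled in more than $t/2$ of these frames. The Bretagnolle–Huber inequality [16, Thm. 14.2] and (3) give

$$\tfrac12e^{-\mathrm{KL}_m}\le\Pr\nolimits_\mu(\mathcal E)+\Pr\nolimits_{\mu'}(\mathcal E^c)\le\frac{2R_\mu(t)}{\delta t}+\frac{2R_{\mu'}(t)}{\delta't}\le M^{O(1)}t^{\alpha-1}.$$

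Hence,

$$\mathrm{KL}_m\ge(1-\alpha)\log t-O(\Lambda). \tag{23}$$

We now bound $\mathrm{KL}_m$ from above by the chain rule. In a crowded frame, reveal all the variables $X_i$. The divergence of that frame is then at most

$$d(\mu_m,c)+O(Ms^2)=d(\mu_m,c)+o(1).$$

In any other frame, the DA observations and the RA feedback are independent given the schedule $A$. The former contribute at most $\mathbf 1\{m\in A\}d(\mu_m,c)+O(s^2)|A\cap\mathcal B|$, where $s^2=o(1/M)$. The latter contributes at most (8).

Let $Y_m$ be the number of frames, among the first $t$, that are crowded or schedule $m$. By (2), the expected sum of $|A\cap\mathcal B|$ over the first $t$ frames is at most $R_\mu(t)/\delta$. Therefore,

$$\mathrm{KL}_m\le\big(d(\mu_m,c)+o(1)\big)\,\mathbb E_\mu Y_m+o\big(R_\mu(t)/M\big)+1. \tag{24}$$

By (S1), $|\mathcal B|=\Omega(M)$. A crowded frame thus costs $\Omega(M)$, while the gaps $\lambda-\mu_m$ of its unscheduled members of $\mathcal B$ sum to at most $M/\Lambda$. Together with (2), this yields

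$$\sum_{m\in\mathcal B}(\lambda-\mu_m)\,\mathbb E_\mu Y_m\le(1+o(1))R_\mu(t). \tag{25}$$

Combine (23) and (24), multiply by the bounded weight $(\lambda-\mu_m)/d(\mu_m,c)$, and sum over $m\in\mathcal B$. By (25),

$$(1+o(1))R_\mu(t)\ge\sum_{m\in\mathcal B}\frac{\lambda-\mu_m}{d(\mu_m,c)}\big((1-\alpha)\log t-O(\Lambda)\big),$$

which is (9).
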